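# Optimal Sample Complexity for Diffusion Model Training Without Empirical Risk Minimizer Access

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model must learn a score function at every noise level. For the setting in which each level has its own network, of width $W$ and depth $D$, Gaur et al. gave a sample complexity of $\tilde O(W^{2D}d^2\epsilon^{-4})$ under a Polyak–Łojasiewicz (PL) condition, without access to an empirical risk minimizer. We determine the leading term of the sample complexity in this setting. If each network has $P$ parameters, a polynomial-time algorithm reaches total variation error $\epsilon$, up to approximation error, from $\tilde O(P\sqrt d/\epsilon^2)$ samples plus a burn-in that does not depend on $\epsilon$. The PL, smoothness and variance constants affect the leading term at most logarithmically. We also prove that, in the worst case over models satisfying the assumptions, every estimator needs $\tilde\Omega(P\sqrt d/\epsilon^2)$ samples. Finally, we show that training from high noise to low noise allows the PL condition to be replaced by quadratic growth near the optimum.

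## 1 Introduction

Diffusion models generate images, audio and molecules by reversing a process that gradually adds Gaussian noise to data (Ho et al., 2020; Song et al., 2021). The reversal is driven by the score functions of the noisy distributions. Given accurate scores, sampling needs only a second moment assumption (Benton et al., 2024). The number of data points needed to learn the scores is less well understood.

Gupta et al. (2024) fit a separate network at each noise level and obtain the bound $\tilde O(d^2PD\epsilon^{-5})$. They assume access to an empirical risk minimizer (ERM). Gaur et al. (2026a) replace the ERM by stochastic gradient descent (SGD) under a PL condition and state the bound $\tilde O(W^{2D}d^2\epsilon^{-4})$. They leave two problems open: whether the rate $\epsilon^{-2}$ is attainable, and whether the dependence on network size can be polynomial.

Their later work on conditional models (Gaur et al., 2026b) reaches $\tilde O(\kappa\nu^2\mu^{-2}\epsilon^{-2})$ in expectation. Here $\mu$, $\kappa$ and $\nu^2$ are the PL, smoothness and gradient variance constants. The factor $\kappa\nu^2/\mu^2$ can itself be exponential in the depth. It is also unavoidable for stochastic first-order methods on general PL objectives (Masiha et al., 2026). This leads to our question.

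> *How many samples do the PL assumptions really require for diffusion model training, and can an efficient algorithm attain that number?*

The answer is $P\sqrt d/\epsilon^2$, up to logarithms, once $\epsilon$ is small. Table 1 compares this with earlier bounds.

| Reference | Sample complexity | ERM access | Parameters across noise levels |
|---|---|---|---|
| Gupta et al. (2024) | $\tilde O(d^2PD\,\epsilon^{-5})$ | Yes | separate |
| Gaur et al. (2026a) | $\tilde O(W^{2D}d^2\epsilon^{-4})$ | No | separate |
| Gaur et al. (2026b) | $\tilde O(\kappa\nu^2\mu^{-2}\epsilon^{-2})$ | No | shared |
| **Theorem 1** | $\tilde O(P\sqrt d\,\epsilon^{-2}+N_0)$ | No | separate |
| **Theorem 2** | $\tilde\Omega(P\sqrt d\,\epsilon^{-2})$ | any estimator | separate |

*Table 1: Samples needed for total variation error $\epsilon$, up to approximation error. A fully connected network has $P=O(DW^2+dW)$. The burn-in $N_0$ does not depend on $\epsilon$.*

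The statistical error is governed by the noise in the denoising target. A direct estimate of its variance costs a factor $d$. We show that averaging over about $\sqrt d$ noise draws per data point reduces this factor to $\tilde O(\sqrt d)$, for every data distribution and every single noise level.

To control the optimization error, we use SGD only to reach a fixed accuracy. We then switch to damped Gauss–Newton steps, each of which halves the loss bound at the statistically optimal cost. These steps use the least-squares structure of score matching, so the lower bound for general PL objectives does not apply to them.

Our contributions are the following.

- **An optimal leading term.** Theorem 1 gives the bound $\tilde O(P\sqrt d/\epsilon^2+N_0)$ with high probability. It counts the samples for all noise levels together.
- **A matching lower bound.** Theorem 2 shows that the exponents of $P$, $d$ and $\epsilon$ cannot be improved. In the hard instance, about $\sqrt d$ noise levels carry independent unknown parameters.
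- **A local alternative to the PL condition.** Theorem 3 gives the same leading term with no condition on the loss landscape away from a small sublevel set.

Two limitations should be kept in mind. The burn-in depends polynomially on the optimization and linearization constants, which may be large for deep networks. Also, the lower bound uses a trainable linear layer on fixed features of exponential size, so a particular architecture may need fewer samples.

**Related Works.** Kumar et al. (2025) prove nearly dimension-free ERM bounds for one model shared across noise levels, under Lipschitz and hypercontractivity assumptions. Theorem 2 rules out such a bound in our setting. Yakovlev and Puchkin (2025) obtain fast rates from a Bernstein condition for denoising score matching. Rates of order $\epsilon^{-2}$ are also known for discrete diffusion (Srikanth et al., 2026) and flow matching (Sahoo et al., 2026).

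Several of our tools are borrowed. The second phase of the algorithm is the Levenberg–Marquardt method. Refining a pilot estimate goes back to Le Cam's one-step estimator, and Frostig et al. (2015) match the ERM after a burn-in for strongly convex problems. The vector median of means is due to Nemirovsky and Yudin; see Hsu and Sabato (2016). Our sampling lemma is a version of the bound of Benton et al. (2024), proved in the style of Reeves and Pfister (2025).

The lower bound uses random coding and soft covering (Han and Verdú, 1993). Xun and Price (2026) observed that a random codebook is informative only in a window of noise levels of width about $d^{-1/2}$, and used this to lower bound the number of *score queries*. We use the same phenomenon for the number of *training samples*. Theorem 3 is a continuation method. Warm starts from higher noise levels were used for Gaussian mixtures by Shah et al. (2023) and Gatmiry et al. (2024).

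## 2 Preliminaries and Problem Formulation

Let $x_0\sim p_0$ be a data point in $\mathbb R^d$. The Ornstein–Uhlenbeck forward process has marginals $p_t$ given by
$$x_t=\alpha_tx_0+\sigma_tz,\qquad \alpha_t=e^{-t},\qquad \sigma_t^2=1-e^{-2t},\qquad z\sim\mathcal N(0,I).$$
Write $\gamma_t=\alpha_t^2/\sigma_t^2$ and $\|f\|_t^2=\mathbb E\|f(x_t)\|^2$. By Tweedie's formula, the score is
$$s_t(x)=\nabla\log p_t(x)=-\mathbb E[z\mid x_t=x]/\sigma_t.$$
We will often use the centered variables
$$\zeta=z-\mathbb E[z\mid x_t],\qquad \chi=\|z\|^2-d.$$

Fix an early stopping time $t_0\in(0,1]$, an accuracy $\epsilon\in(0,1/2)$, and a bound $C_1\ge\mathbb E\|x_0\|^2$. Set
$$\Lambda=\max\Big\{1,\ \log\frac{\gamma_{t_0}(C_1+d)}{\epsilon^2}\Big\},\qquad K=\lceil d\Lambda^2/\epsilon^2\rceil,\qquad h=e^{\Lambda/K}-1.$$
Define $t_1<\dots<t_K$ by $\gamma_{t_k}=\gamma_{t_0}e^{-k\Lambda/K}$, and abbreviate the subscript $t_k$ to $k$.

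Given score estimates $\hat s_k$, the sampler draws $\hat x_K\sim\mathcal N(0,I)$ and iterates
$$\frac{\alpha_{k-1}}{\sigma_{k-1}^2}\hat x_{k-1}=\frac{\alpha_k}{\sigma_k^2}\hat x_k+h\gamma_k\hat f_k(\hat x_k)+\sqrt{h\gamma_k}\,\xi_k,\qquad \hat f_k(x)=\frac{x+\sigma_k^2\hat s_k(x)}{\alpha_k},\tag{1}$$
where the $\xi_k$ are independent standard Gaussians. This is the DDPM sampler of Ho et al. (2020) with the posterior variance. Let $\hat p_{t_0}$ be the law of $\hat x_0$.

**Problem formulation.** A score model is a map $s_\theta(x,t)$ that is continuously differentiable in $\theta\in\mathbb R^P$. Its Jacobian in $\theta$ is $J_\theta(x,t)\in\mathbb R^{d\times P}$. A separate parameter is trained at each time, with population loss
$$\mathcal L_t(\theta)=\|s_\theta(\cdot,t)-s_t\|_t^2.$$

**Objective.** We count the independent draws from $p_0$ needed to make $\mathrm{TV}(p_{t_0},\hat p_{t_0})$ small. The learner generates its own Gaussian noise.

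## 3 Sample Complexity of Diffusion Models

Let $\theta^0$ be the initialization, and let $\kappa\ge\mu>0$ and $\nu,\Delta_0>0$ be constants. Let $\Theta$ be the closed ball about $\theta^0$ of radius $9\sqrt{\kappa\Delta_0}/\mu+3$, and put $\mathcal L_t^*=\min_\Theta\mathcal L_t$. We assume the following at every grid time $t$.

**Assumption 1 (Second moment).** $\mathbb E\|x_0\|^2\le C_1$.

**Assumption 2 (PL condition).** $\frac12\|\nabla\mathcal L_t(\theta)\|^2\ge\mu(\mathcal L_t(\theta)-\mathcal L_t^*)$ on $\Theta$, and $\mathcal L_t(\theta^0)-\mathcal L_t^*\le\Delta_0$.

**Assumption 3 (Approximation error).** $\mathcal L_t^*\le\epsilon_{\rm approx}$.

**Assumption 4 (Smoothness and gradient variance).** On $\Theta$, the gradient $\nabla\mathcal L_t$ is $\kappa$-Lipschitz. One data point yields an unbiased estimate of it with mean squared error at most $\nu^2$.

These are the four assumptions of Gaur et al. (2026a), with the initial gap made explicit. We need them only on a ball, and we prove that the iterates stay in it. If they hold on all of $\mathbb R^P$, they hold on $\Theta$, because a global minimizer then lies within $\sqrt{2\Delta_0/\mu}$ of $\theta^0$ (Appendix C.4).

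The burn-in involves two more constants. Put $\lambda=\mu/144$. We call $G\ge\sqrt\lambda$ and $\rho\in(0,1]$ *linearization constants* if the truncated Jacobian $\tilde J_\theta=J_\theta\mathbf 1\{\|J_\theta\|_F\le G\}$ satisfies
$$\|s_{\theta+w}-s_\theta-\tilde J_\theta w\|_t\le\sqrt\lambda\,\|w\|\qquad\text{for }\|w\|\le\rho,\tag{2}$$
at every grid time, whenever $\theta,\theta+w\in\Theta$. For standard smooth networks this is not an additional assumption.

**Lemma 1 (Linearization).** *Consider a feedforward network whose activations are $C^1$ with bounded derivative, and in which time enters, if at all, through a bounded embedding. Under Assumption 1, it has linearization constants that are valid for all $t>0$. In particular, they do not depend on $\epsilon$.*

Below, $\tilde O$ hides absolute constants and powers of the logarithms of $d$, $P$, $1/\epsilon$, $1/\delta$, $1/t_0$ and the constants named above.

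**Theorem 1 (Total Variation Distance Bound).** *Let Assumptions 1–4 hold, and let $G,\rho$ be linearization constants. Algorithm 1 uses*
$$n=\tilde O\Big(\frac{P\sqrt d}{\epsilon^2}+N_0\Big),\qquad N_0=\frac\kappa\mu\Big(1+\frac{\nu^2}{\mu^2\rho^2}\Big)+\frac{G^2}{\mu},$$
*data points in total. With probability at least $1-\delta$,*
$$\mathrm{KL}(p_{t_0}\|\hat p_{t_0})\le4\epsilon^2+96\Lambda\epsilon_{\rm approx},\qquad \mathrm{TV}(p_{t_0},\hat p_{t_0})\le2\epsilon+7\sqrt{\Lambda\epsilon_{\rm approx}}.\tag{3}$$
*The number of arithmetic operations and evaluations of $s_\theta$ and $J_\theta$ is polynomial in $n,K,d,P$.*

*The first phase alone, run with $r=\epsilon^2/\Lambda$, also gives (3). It uses $\tilde O(\kappa/\mu+\kappa\nu^2\mu^{-2}\epsilon^{-2})$ data points and does not need (2).*

One can therefore always use the smaller of the two sample bounds. The square root of $\epsilon_{\rm approx}$ in (3) is necessary (Appendix A).

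**Theorem 2 (Lower Bound).** *There are absolute constants $c,C>0$ with the following property. Let $P\ge1$, $d\ge C\log(2dP)$ and $t_0=\frac12\log\frac32$. There is a score model, affine in $\theta\in\mathbb R^P$, such that for every $0<\epsilon\le1/(dP)$ some finite family of absolutely continuous data distributions satisfies both statements below.*

1. *Assumptions 1–4 and (2) hold for every member and every $t\ge t_0$. The constants $C_1,\Delta_0,1/\mu,\kappa,\nu,G,1/\rho$ are at most $(dP)^C$ and do not depend on $\epsilon$. Moreover, $\epsilon_{\rm approx}\le C\epsilon^2/(dP)$.*
2. *For every estimator $\hat p$ that uses*
$$n\le\frac{cP\sqrt d}{\epsilon^2\sqrt{\log(dP)}}$$
*data points, some member of the family has $\mathrm{TV}(p_{t_0},\hat p)>\epsilon$ with probability at least $1/2$.*

On this family $N_0$ is polynomial in $dP$. Take $d$ large and $\epsilon$ a sufficiently small inverse polynomial in $dP$. Then the burn-in and the approximation term are both negligible, and Theorems 1 and 2 agree up to logarithms.

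**Replacing the PL condition.** The second phase uses only one consequence of Assumptions 2 and 3, namely quadratic growth at the current iterate $\theta$:
$$\text{there is }\theta^*\text{ with }\mathcal L_t(\theta^*)\le\epsilon_{\rm approx}\text{ and }\mu\|\theta^*-\theta\|^2\le2\mathcal L_t(\theta).\tag{4}$$

Call a model *rescalable* if it has two properties. First, at each time a known parameter represents $x\mapsto-x$. Second, given $\theta$ and $t'\le t$, one can compute $\theta'$ with $s_{\theta'}(x,t')=a\,s_\theta(ax,t)$, where $a=\alpha_t/\alpha_{t'}$.

Fully connected GELU or softplus networks of width at least $2d$ are rescalable. Their first and last layers are affine, and their activations satisfy $\phi(u)-\phi(-u)=u$.

**Theorem 3 (Total Variation Distance Bound Without the PL Condition).** *Let the model be rescalable, let Assumption 1 hold, and put $r=\lambda\rho^2/2$. Suppose that $\epsilon_{\rm approx}\le r/192$. Suppose also that, for every $t\ge t_0$ and every $\theta\in\mathbb R^P$ with $\mathcal L_t(\theta)\le2r$, condition (4) holds and (2) holds for all $\|w\|\le\rho$. Then Algorithm 2 achieves (3) with probability at least $1-\delta$, using $\tilde O(P\sqrt d/\epsilon^2+N_0')$ data points, where*
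$$N_0'=d\Big(1+\frac1{\sigma_{t_0}\sqrt r}\Big)\Big(\frac{G^2}\mu+\frac{P\sqrt d}{\sigma_{t_0}^2r}\Big).$$

Above the level $2r$, the loss may have arbitrary saddles, plateaus and spurious minima. Theorems 2 and 3 are proved in Appendices D and E.

**Proof of Theorem 1.** We combine five lemmas, which are proved in Appendix C. The first reduces the problem to score estimation.

**Lemma 2 (Sampling Error).** *Under Assumption 1,*
$$\mathrm{KL}(p_{t_0}\|\hat p_{t_0})\le3\epsilon^2+\Lambda\max_{1\le k\le K}\sigma_k^2\|\hat s_k-s_k\|_k^2.$$

The next identity is used in both the upper and the lower bound. The factor $\sqrt d$ enters through $\mathbb E\chi^2=2d$.

**Lemma 3 (Gradient of a Posterior Mean).** *Let $\psi$ be a bounded random variable such that $(\psi,x_0)$ is independent of $z$. Put $g(x)=\mathbb E[\psi\mid x_t=x]$. Then*
$$\sigma_t\nabla g(x_t)=-\mathbb E[\psi\zeta\mid x_t],\qquad \sigma_t^2\|\nabla g\|_t^2=\tfrac12\mathbb E\big[(\psi-g(x_t))^2\chi\big].\tag{5}$$

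By duality, it bounds the variance of the denoising target along any vector field.

**Lemma 4 (Statistical Error).** *Let $u:\mathbb R^d\to\mathbb R^d$ satisfy $\|u\|_t\le1$ and $\sup_x\|u(x)\|\le B$, where $B\ge1$. Let $\bar X$ be the average of $\langle u(x_t),\zeta\rangle$ over $m\ge\sqrt d$ independent noise draws that share one data point. Then*
$$\mathbb E\bar X^2\le13\sqrt d\,\log(28dB^2).$$

The last two lemmas describe the two phases of Algorithm 1.

**Lemma 5 (Optimization Error: SGD Phase).** *Let Assumptions 2 and 4 hold, let $r>0$, and put $I=\max\{0,\lceil(\kappa/\mu)\log(2\Delta_0/r)\rceil\}$. The first phase uses $\tilde O(I(1+\nu^2/(\mu r)))$ data points. With probability at least $1-I\delta'$, its output satisfies*
$$\mathcal L_t(\theta)\le\mathcal L_t^*+r,\qquad\|\theta-\theta^0\|\le9\sqrt{\kappa\Delta_0}/\mu.$$
*If Assumption 3 also holds, then (4) holds at every $\theta$ with $\mathcal L_t(\theta)\le\lambda$ whose unit ball lies in $\Theta$.*

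**Lemma 6 (Optimization Error: Gauss–Newton Phase).** *Let $96\epsilon_{\rm approx}\le\ell\le\lambda\rho^2$, with $\ell>0$ and $\mathcal L_t(\theta)\le\ell$. Suppose that (4) holds at $\theta$, and that (2) holds at $\theta$ for all $\|w\|\le\rho$. The step $\mathrm{GN}(\theta,t,\ell)$ uses*
$$\tilde O\Big(\frac{G^2}\mu+\frac{P\sqrt d}{\sigma_t^2\ell}\Big)$$
*data points. With probability at least $1-\delta'$, its output $\theta^+$ satisfies $\mathcal L_t(\theta^+)\le\ell/2$ and $\|\theta^+-\theta\|^2\le\ell/(4\lambda)$.*

Fix $k$. Set $r=\lambda\rho^2/2$ and
$$\ell_k=\max\{96\epsilon_{\rm approx},\ \epsilon^2/(\Lambda\sigma_k^2)\}.$$
By Lemma 5, the first phase ends with loss at most $\epsilon_{\rm approx}+r$. If $2r\le\ell_k$, this is already at most $\ell_k$.

Otherwise $\epsilon_{\rm approx}<r$, so the loss is at most $2r$. Apply Lemma 6 with $\ell=2r,r,r/2,\dots$ for as long as $\ell>\ell_k$. The total displacement is at most $\frac\rho2\sum_{i\ge0}2^{-i/2}<2$. Hence the unit ball about each iterate lies in $\Theta$, and (2) and (4) hold at every step. The final loss is at most $\ell_k$.

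There are logarithmically many such steps, and each has $\sigma_k^2\ell\ge\epsilon^2/\Lambda$. The two phases at time $t_k$ therefore use $\tilde O(P\sqrt d/\epsilon^2+N_0)$ data points.

The run at one time uses no output from any other time. All $K$ runs can thus read the same data set. A union bound over all their steps shows that, with probability at least $1-\delta$,
$$\sigma_k^2\|\hat s_k-s_k\|_k^2\le\epsilon^2/\Lambda+96\epsilon_{\rm approx}\qquad\text{for all }k.\tag{6}$$
Lemma 2 and Pinsker's inequality give (3). For the last assertion of the theorem, Lemma 5 with $r=\epsilon^2/\Lambda$ gives (6) directly. ∎

## 4 Conclusion and Future Work

With a separate $P$-parameter score model at each noise level, the worst-case sample complexity under the PL assumptions has leading term $\tilde\Theta(P\sqrt d/\epsilon^2)$. It is attained without an ERM, and the optimization constants enter polynomially only through the burn-in.

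Two questions remain. We do not know the smallest burn-in that a polynomial-time algorithm can achieve. We also do not know whether the factor $\sqrt d$ is necessary for fully trainable networks of polynomial size.

## References

- J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR.
- R. Frostig, R. Ge, S. Kakade, A. Sidford (2015). Competing with the empirical risk minimizer in a single pass. COLT.
- K. Gatmiry, J. Kelner, H. Lee (2024). Learning mixtures of Gaussians using diffusion models. Preprint.
- M. Gaur, P. Trivedi, S. Kunapuli, A. S. Bedi, V. Aggarwal (2026a). Improved sample complexity for diffusion model training without empirical risk minimizer access. TMLR; arXiv:2505.18344.
- M. Gaur, P. Trivedi, S. Kunapuli, A. S. Bedi, V. Aggarwal (2026b). Finite-time online sample complexity for conditional diffusion models. arXiv:2611.01562.
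- D. Guo, S. Shamai, S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory.
- S. Gupta, A. Parulekar, E. Price, Z. Xun (2024). Improved sample complexity bounds for diffusion model training. NeurIPS; corrected version at arXiv:2311.13745.
- T. S. Han, S. Verdú (1993). Approximation theory of output statistics. IEEE Trans. Inf. Theory.
- J. Ho, A. Jain, P. Abbeel (2020). Denoising diffusion probabilistic models. NeurIPS.
- D. Hsu, S. Sabato (2016). Loss minimization and parameter estimation with heavy tails. JMLR.
- H. Karimi, J. Nutini, M. Schmidt (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD.
- S. Kumar, D. Nagaraj, P. Sarkar (2025). Dimension-free score matching and time bootstrapping for diffusion models. arXiv:2502.10354.
- S. Masiha, N. Kiyavash, P. Thiran (2026). Sharp first-order lower bounds under $\alpha$-Polyak–Łojasiewicz conditions. arXiv:2606.28278.
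- G. Reeves, H. Pfister (2025). Information-theoretic proofs for diffusion sampling. Preprint.
- H. K. Sahoo, M. Gaur, V. Aggarwal (2026). Fast statistical rates for flow matching without curvature assumptions. arXiv:2601.20250.
- K. Shah, S. Chen, A. Klivans (2023). Learning mixtures of Gaussians using the DDPM objective. NeurIPS.
- Y. Song et al. (2021). Score-based generative modeling through stochastic differential equations. ICLR.
- Srikanth et al. (2026). Discrete state diffusion models: A sample complexity perspective.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. Found. Comput. Math.
- Z. Xun, E. Price (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.
- K. Yakovlev, N. Puchkin (2025). Generalization error bound for denoising score matching under relaxed manifold assumption. COLT.

## Appendix A. Note about Gaur et al. (2026a)

Their Theorem 1 displays an additive term $\epsilon_{\rm approx}$ in total variation. Since $\epsilon_{\rm approx}$ bounds a squared error, their use of Pinsker's inequality gives its square root.

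A linear term is not possible. Take $s_\theta(x,t)=-x$ for all $\theta$, and $p_0=\mathcal N(\pm a,I)$ with $\|a\|\le1$. The assumptions hold with $\epsilon_{\rm approx}=\|a\|^2$. The output of the sampler is the same for both signs, while the two targets are at total variation distance of order $\|a\|$.

## Appendix B. Score Estimation Algorithm

The algorithms take the constants of Section 3 as inputs. Let $\delta'$ be $\delta$ divided by the total number of update steps, which is fixed in advance. Put $Q=\lceil8\log(2/\delta')\rceil$.

The *median of means with block size $N$* forms $Q$ averages, each of $N$ independent copies of a random vector. For each average it finds the smallest closed ball centered there that contains more than $Q/2$ of the averages. It returns the center of the smallest such ball.

**The step $\mathrm{GN}(\theta,t,\ell)$.** Put
$$B^2=G^2/\lambda,\qquad m=\lceil\sqrt d\,\rceil,\qquad V=2B^2\ell+26P\sqrt d\,\log(28dB^2)/\sigma_t^2.$$

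1. Let $\hat A$ be the average of $\tilde J_\theta(x_t)^\top\tilde J_\theta(x_t)+\lambda I$ over $\lceil150B^2\log(4P/\delta')\rceil$ fresh data points.
2. For a data point $x_0$, draw noises $z^1,\dots,z^m$, put $x^l=\alpha_tx_0+\sigma_tz^l$, and define
$$Y=\frac1m\sum_{l=1}^m\tilde J_\theta(x^l)^\top\big(s_\theta(x^l,t)+z^l/\sigma_t\big).$$
Let $\hat b$ be the median of means of $Y$ on fresh data. Use block size $\lceil5400V/\ell\rceil$ and the norm $\|y\|_{\hat A^{-1}}=(y^\top\hat A^{-1}y)^{1/2}$.
3. Return $\theta^+=\theta-\hat A^{-1}\hat b$.

**Algorithm 1.** Put $r=\lambda\rho^2/2$. For each $k=1,\dots,K$, make one pass over the same data set, starting from $\theta^0$.

1. Repeat $I$ times, with $I$ as in Lemma 5: set $\theta\leftarrow\theta-\hat g/\kappa$. Here $\hat g$ is the Euclidean median of means of the stochastic gradient, with block size $\lceil36\nu^2/(\mu r)\rceil$.
2. Set $\ell=2r$. While $\ell>\ell_k$, set $\theta\leftarrow\mathrm{GN}(\theta,t_k,\ell)$ and halve $\ell$.

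Put $\hat s_k=s_\theta(\cdot,t_k)$ and generate samples by (1).

**Algorithm 2.** Replace the first phase by the following procedure.

1. Choose the smallest $T\ge t_K$ with $\gamma_T(C_1+d)\le r/4$. Start at time $T$ from the parameter that represents $-x$.
2. Move toward $t_0$ along a coarse grid whose spacing in $\log\gamma_t$ is $\min\{1,\sigma_{t_0}\sqrt r/8\}/d$. At each new time, rescale the previous parameter. Then apply GN with $\ell=2r,r,r/2$, always on fresh data.
3. Initialize each $t_k$ by rescaling the parameter from the nearest coarse time $t\ge t_k$.

Then run the second phase at every $t_k$, on one further data set.

## Appendix C. Proofs of Intermediate Lemmas

For a random variable, $\|\cdot\|_{L^p}$ denotes its $L^p$ norm.

### C.1 Linearization

*Proof of Lemma 1.* For parameters in the compact set $\Theta$, the hidden activations grow at most linearly in $x$, and the backpropagated factors are bounded. Hence $\|J_\theta(x,t)\|_F\le C_\Theta(1+\|x\|)$.

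For every $t$ we have $\|x_t\|\le S:=\|x_0\|+\|z\|$, and $\mathbb ES^2<\infty$. Choose $S_0$ such that
$$4C_\Theta^2\,\mathbb E[(1+S)^2\mathbf 1\{S>S_0\}]\le\lambda/2,$$
and put $G=\max\{\sqrt\lambda,C_\Theta(1+S_0)\}$.

The remainder in (2) is pointwise at most $2C_\Theta(1+\|x\|)\|w\|$. So the region $\|x\|>S_0$ contributes at most $\lambda\|w\|^2/2$ to its squared norm. On $\|x\|\le S_0$ we have $\tilde J_\theta=J_\theta$, and $J_\theta$ is continuous in $\theta$ uniformly in $(\theta,x,t)$. For small enough $\rho$, this region also contributes at most $\lambda\|w\|^2/2$. ∎

The constants can be made explicit. Suppose that $\mathbb E\|J_\theta\|_F^4\le M_1^4$ and that the untruncated remainder has norm at most $M_2\|w\|^2$. Then $G=\max\{\sqrt\lambda,2M_1^2/\sqrt\lambda\}$ and $\rho=\min\{1,\sqrt\lambda/(2M_2)\}$ satisfy (2).

### C.2 Bounding the Sampling Error

*Proof of Lemma 2.* Let $y_\gamma=\gamma x_0+\mathsf W_\gamma$, where $\mathsf W$ is an independent Brownian motion. Then $(x_0,y_{\gamma_k})$ has the law of $(x_0,\alpha_kx_{t_k}/\sigma_k^2)$. The function
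$$\mathrm{mmse}(\gamma)=\mathbb E\|x_0-\mathbb E[x_0\mid y_\gamma]\|^2$$
is nonincreasing and at most $d/\gamma$. Write $e_k=\mathrm{mmse}(\gamma_k)$.

We compare the Markov chain $y_{\gamma_K},\dots,y_{\gamma_0}$ with (1), using the chain rule for KL divergence. By convexity, the initial divergence is at most
$$\tfrac12\big[\alpha_K^2C_1+d(\sigma_K^2-1-\log\sigma_K^2)\big]\le\tfrac12\gamma_K(C_1+d)\le\epsilon^2/2.$$

Given $x_0$ and $y_{\gamma_k}$, the next increment has law $\mathcal N(h\gamma_kx_0,h\gamma_kI)$. The expected divergence of step $k$ therefore equals
$$\tfrac12h\gamma_k\,\mathbb E\|x_0-\hat f_k(x_{t_k})\|^2-I(x_0;y_{\gamma_{k-1}}\mid y_{\gamma_k}).$$
The I-MMSE identity states that $\frac{d}{d\gamma}I(x_0;y_\gamma)=\frac12\mathrm{mmse}(\gamma)$ (Guo et al., 2005). Since $x_0\to y_{\gamma_{k-1}}\to y_{\gamma_k}$ is a Markov chain, the information term is at least $\frac12h\gamma_ke_{k-1}$. By Tweedie's formula, step $k$ then contributes at most
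$$\tfrac h2\sigma_k^2\|\hat s_k-s_k\|_k^2+\tfrac h2\gamma_k(e_k-e_{k-1}).$$

Summation by parts gives
$$\sum_{k=1}^K\gamma_k(e_k-e_{k-1})\le\gamma_Ke_K+\sum_{k=1}^{K-1}(\gamma_k-\gamma_{k+1})e_k\le d(1+\Lambda)\le2d\Lambda.$$
The lemma follows from $h\le2\Lambda/K$, the choice of $K$, and data processing. ∎

### C.3 Bounding the Statistical Error

*Proof of Lemma 3.* The gradient in $x$ of the Gaussian log-likelihood is $-z/\sigma_t$. Differentiating Bayes' formula once and twice gives
$$\sigma_t\nabla g=-\mathbb E[\psi\zeta\mid x_t],\qquad\sigma_t^2\Delta g=\mathbb E[(\psi-g)\|\zeta\|^2\mid x_t].$$
In particular, $\|\nabla g\|^2$ and $\Delta g$ are integrable.

Condition on $(\psi,x_0)$ and put $f(z)=(\psi-g(\alpha_tx_0+\sigma_tz))^2$. This function is smooth and bounded. Almost surely its Laplacian is integrable under the Gaussian measure. The standard Gaussian density $\varphi$ satisfies $\Delta\varphi=\chi\varphi$, so integration by parts gives
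$$\mathbb E[f\chi]=\mathbb E\Delta f=2\sigma_t^2\|\nabla g\|_t^2-2\sigma_t^2\,\mathbb E[(\psi-g)\Delta g].$$
The last term vanishes because $\mathbb E[\psi-g\mid x_t]=0$. ∎

*Proof of Lemma 4.* Put $R=28dB^2$. Suppose that $U\ge0$ satisfies $\mathbb EU\le a$ and $\|U\|_{L^2}\le aR$. Take $p=2\log R$. Hölder's inequality, interpolation and Lemma 10(a) give
$$\mathbb E[U|\chi|]\le\|\chi\|_{L^p}\|U\|_{L^1}^{1-2/p}\|U\|_{L^2}^{2/p}\le p\sqrt{2d}\,ea\le8a\sqrt d\log R.\tag{7}$$

Let $X=\langle u(x_t),\zeta\rangle$, $\psi=\mathbb E[X\mid x_0]$ and $v=\mathbb E\psi^2$. The $m$ copies of $X$ are independent given $x_0$, so
$$\mathbb E\bar X^2\le v+\mathbb EX^2/m.$$
We have $\mathbb E[\|\zeta\|^2\mid x_t]\le\mathbb E[\|z\|^2\mid x_t]$. Applying (7) with $U=\|u(x_t)\|^2$ and $a=1$ gives
$$\mathbb EX^2\le\mathbb E[\|u(x_t)\|^2\|z\|^2]\le d+8\sqrt d\log R.$$

It remains to show that $v\le4\sqrt d\log R$. We may assume $v\ge1$. Let $\psi_N$ be $\psi$ clipped to $[-N,N]$, and let $g_N=\mathbb E[\psi_N\mid x_t]$. The first identity in (5) gives
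$$\mathbb E[\psi\psi_N]=\mathbb E[X\psi_N]=-\sigma_t\mathbb E\langle u,\nabla g_N\rangle\le\sigma_t\|\nabla g_N\|_t.$$

The variable $U=(\psi_N-g_N)^2$ satisfies $\mathbb EU\le v$ and
$$\|U\|_{L^2}\le4\|\psi\|_{L^4}^2\le16B^2\sqrt{d(d+2)}\le vR.$$
The second identity in (5), together with (7), gives $\sigma_t^2\|\nabla g_N\|_t^2\le4v\sqrt d\log R$. Letting $N\to\infty$, we obtain $v^2\le4v\sqrt d\log R$, as required.

Altogether,
$$\mathbb E\bar X^2\le4\sqrt d\log R+\sqrt d+8\log R\le13\sqrt d\log R.\qquad∎$$

### C.4 Bounding the Optimization Error

*Proof of Lemma 5.* At an iterate in $\Theta$, Lemma 9 gives $\|\hat g-\nabla\mathcal L_t\|^2\le\mu r$ with conditional probability at least $1-\delta'$. Work on these events. Put $D_i=e^{-i\mu/\kappa}\Delta_0$. We show by induction, for $i\le I$, that
$$\mathcal L_t(\theta_i)-\mathcal L_t^*\le D_i+r/2,\qquad\|\theta_i-\theta^0\|\le3.5\sum_{j<i}\sqrt{D_j/\kappa}.$$
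Since $1-e^{-x}\ge0.78x$ on $[0,1/2]$, the second bound is at most $9\sqrt{\kappa\Delta_0}/\mu$, even if the sum runs over all $j\ge0$.

For $i<I$ we have $r\le2D_i$, so the gap is at most $2D_i$. The ball of radius $a=2\sqrt{D_i/\kappa}$ about $\theta_i$ lies in $\Theta$. Moving a distance $a$ against the gradient and using smoothness gives
$$0\le2D_i-a\|\nabla\mathcal L_t(\theta_i)\|+\kappa a^2/2.$$
Hence $\|\nabla\mathcal L_t(\theta_i)\|\le2\sqrt{\kappa D_i}$. The next step therefore has length at most $(2+\sqrt2)\sqrt{D_i/\kappa}$, and it stays in $\Theta$.

Smoothness also gives
$$\mathcal L_t(\theta_{i+1})\le\mathcal L_t(\theta_i)-\frac{\|\nabla\mathcal L_t(\theta_i)\|^2}{2\kappa}+\frac{\|\hat g-\nabla\mathcal L_t(\theta_i)\|^2}{2\kappa}.$$
By the PL condition, the new gap is at most
$$(1-\mu/\kappa)(D_i+r/2)+\mu r/(2\kappa)\le D_{i+1}+r/2.$$
This completes the induction, and $D_I\le r/2$.

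For (4) we use the standard gradient flow argument (Karimi et al., 2016). While the flow stays in $\Theta$ and the gap is positive,
$$-\frac{d}{ds}\sqrt{\mathcal L_t(\theta_s)-\mathcal L_t^*}\ge\sqrt{\mu/2}\,\|\dot\theta_s\|.$$
So the flow from $\theta$ has length at most $\sqrt{2(\mathcal L_t(\theta)-\mathcal L_t^*)/\mu}$. Under the stated conditions this is less than $1$. The flow therefore stays in $\Theta$ and converges to a critical point, which is a minimizer by the PL condition. ∎

*Proof of Lemma 6.* Write $\tilde J=\tilde J_\theta$ and $e=s_\theta-s_t$. Put
$$A=\mathbb E[\tilde J^\top\tilde J]+\lambda I,\qquad b=\mathbb E[\tilde J^\top e],\qquad w^*=-A^{-1}b.$$
The damped linear model is
$$F(w):=\|e+\tilde Jw\|_t^2+\lambda\|w\|^2=F(w^*)+\|w-w^*\|_A^2.$$
Taking $w=0$ shows that $\|w^*\|_A^2\le\ell$.

*The population step.* Take $w=\theta^*-\theta$ from (4). Then $\|w\|^2\le\ell/(72\lambda)\le\rho^2$. By (2), $\|e+\tilde Jw\|_t\le\sqrt{\epsilon_{\rm approx}}+\sqrt\lambda\|w\|$. Hence
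$$F(w^*)\le F(w)\le2\epsilon_{\rm approx}+3\lambda\|w\|^2\le\frac\ell{48}+\frac\ell{24}=\frac\ell{16}.$$

*Estimating $A$.* The matrices $A^{-1/2}(\tilde J^\top\tilde J+\lambda I)A^{-1/2}$ are positive semidefinite, have mean $I$, and have norm at most $2B^2$. By Lemma 10(c), with probability at least $1-\delta'/2$,
$$\tfrac45A\preceq\hat A\preceq\tfrac65A.\tag{8}$$

*Estimating $b$.* Since $s_\theta+z/\sigma_t=e+\zeta/\sigma_t$, we have $\mathbb EY=b$. The part of $Y$ that contains $e$ has second moment at most $B^2\ell$ in the norm $\|\cdot\|_{A^{-1}}$.

For the other part, let $u_1,\dots,u_P$ be the columns of $\tilde JA^{-1/2}$. Each satisfies $\|u_j\|_t\le1$ and $\sup\|u_j\|\le B$. Applying Lemma 4 to each column gives $\mathbb E\|Y\|_{A^{-1}}^2\le V$.

Condition on $\hat A$ satisfying (8). By Lemma 9, with probability at least $1-\delta'/2$,
$$\|\hat b-b\|_{A^{-1}}^2\le\frac65\cdot36\cdot\frac54\cdot\frac{\ell}{5400}=\frac\ell{100}.$$

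*The computed step.* Put $\hat w=-\hat A^{-1}\hat b$. Then
$$\hat w-w^*=-\hat A^{-1}\big[\hat b-b+(\hat A-A)w^*\big].$$
By (8),
$$\|\hat w-w^*\|_A\le\tfrac54\big(\tfrac1{10}+\tfrac15\big)\sqrt\ell=\tfrac38\sqrt\ell.$$
Thus $F(\hat w)\le\ell/16+9\ell/64\le\ell/4$. In particular, $\|\hat w\|^2\le\ell/(4\lambda)\le\rho^2$. Applying (2) once more,
$$\mathcal L_t(\theta+\hat w)\le\big(\|e+\tilde J\hat w\|_t+\sqrt\lambda\|\hat w\|\big)^2\le2F(\hat w)\le\ell/2.\qquad∎$$

## Appendix D. Proof of the Lower Bound

We first construct two distributions that pass from nearly singular to nearly identical within a narrow window of noise levels. The weight in their mixture affects the score appreciably only inside that window. We then place about $\sqrt d$ such windows side by side.

### D.1 A pair with a sharp transition

For a distribution $q$, write $q_v=q*\mathcal N(0,vI)$.

**Lemma 7.** *There is an absolute constant $C_0$ with the following property. Let $0<\eta<1/2$, and suppose that $\beta:=C_0\sqrt{\log(1/\eta)/d}\le1/2$. Then there are absolutely continuous distributions $q^+,q^-$ on $\mathbb R^d$, with second moments at most $9d$, such that*
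$$\mathrm{TV}(q_v^+,q_v^-)\ge1-\eta\ \text{ for }v\le e^{-\beta},\qquad\mathrm{TV}(q_v^+,q_v^-)\le\eta\ \text{ for }v\ge e^\beta.$$

*Proof.* By data processing, it suffices to treat $v=e^{\pm\beta}$. Let $N=\lceil2^{d/2}\rceil$. Let $q^\pm$ be uniform on points $c_1^\pm,\dots,c_N^\pm$, all drawn independently from $\mathcal N(0,I)$.

Let $\varphi_v$ be the density of $\mathcal N(0,vI)$, and put $\pi=\varphi_{1+v}$. For $c\sim\mathcal N(0,I)$ and $y=c+\sqrt vz$, define
$$\imath(c,y):=\log\frac{\varphi_v(y-c)}{\pi(y)}=\frac d2\log\Big(1+\frac1v\Big)+\frac12\Big(\frac{\|y\|^2}{1+v}-\|z\|^2\Big).$$
We have $\log\frac{1+e^{\beta}}2\ge\frac\beta2$ and $\log\frac{1+e^{-\beta}}2\le-\frac\beta2+\frac{\beta^2}8$. So, for large $C_0$, the first term is at least $\log N+d\beta/5$ at $v=e^{-\beta}$, and at most $\log N-d\beta/5$ at $v=e^\beta$.

The second term is half the difference of two chi-square variables with $d$ degrees of freedom. By Lemma 10(b), its absolute value exceeds $d\beta/10$ with probability at most $\delta_0:=4e^{-d\beta^2/800}$.

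*The case $v=e^{-\beta}$.* Let $S=\{y:\max_a\imath(c_a^+,y)\ge\log N+d\beta/10\}$. Then $\mathbb Eq_v^+(S)\ge1-\delta_0$. Independence of the two sets of points, a union bound and Markov's inequality give $\mathbb Eq_v^-(S)=\mathbb E\pi(S)\le e^{-d\beta/10}$. Hence $\mathbb E[1-\mathrm{TV}(q_v^+,q_v^-)]\le2\delta_0$.

*The case $v=e^\beta$.* Write $q_v^\pm(y)/\pi(y)=N^{-1}\sum_ae^{\imath(c_a^\pm,y)}$. For fixed $y$, the terms are independent with mean one. Split each term according to whether it exceeds $Ne^{-d\beta/10}$.

After centering, the large parts contribute at most $2\delta_0$ to the expected $L^1(\pi)$ norm. For each $y$, the average of the small parts has variance at most $e^{-d\beta/10}$. Therefore $\mathbb E\|q_v^\pm-\pi\|_{L^1}\le2\delta_0+e^{-d\beta/20}\le3\delta_0$, and $\mathbb E\,\mathrm{TV}(q_v^+,q_v^-)\le3\delta_0$.

The sum of the two second moments has expectation $2d$. By Markov's inequality, some realization has all three quantities at most four times these bounds. Choose $C_0$ so that $12\delta_0<\eta$. Finally, convolve both distributions with a sufficiently narrow Gaussian. This makes them absolutely continuous and, by continuity, preserves the required inequalities. ∎

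### D.2 The family

Take $\eta=(dP)^{-3}$, and take $\beta$ and $q^\pm$ from Lemma 7. Put $M=\lfloor1/\beta\rfloor$ and $\tau=12\epsilon$. If $C$ is large, then $M\ge23$, $\tau\sqrt P\le1/2$ and $\sqrt{8\eta}\le1/20$.

For $i\le M$ and $j\le P$, place centers $c_{ij}$ along a ray from the origin, with spacing $20\sqrt{d/\eta}$. Define a base law $\mathbb P^0$ as follows. Draw a uniform label $(i,j)$ and an independent uniform sign $\varsigma$. Then draw $u\sim q^\varsigma$ and set
$$x_0=c_{ij}+e^{\beta i}u.$$

Let $\psi_{ij}=\varsigma\,\mathbf 1\{\text{the label is }(i,j)\}$. For $\omega\in\{\pm1\}^{M\times P}$, put $\psi_\omega=\sum_{i,j}\omega_{ij}\psi_{ij}$. Define $\mathbb P^\omega$ by the density $1+\tau\psi_\omega$ with respect to $\mathbb P^0$. Our family consists of the laws $p_0^\omega$ of $x_0$ under $\mathbb P^\omega$. Their second moments are polynomial in $dP$.

Below, expectations and norms refer to $\mathbb P^0$. Passing to $\mathbb P^\omega$ changes the expectation of a nonnegative variable by a factor in $[1/2,3/2]$. Let $g_{ij}$ and $g_\omega$ be the conditional means of $\psi_{ij}$ and $\psi_\omega$ given $x_t$. Then
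$$p_t^\omega=(1+\tau g_\omega)p_t^0,\qquad s_t^\omega=s_t^0+\frac{\tau\nabla g_\omega}{1+\tau g_\omega}.\tag{9}$$

### D.3 At most one row of $\omega$ matters at each time

Fix $t\ge t_0$, so that $\sigma_t^2\ge1/3$. Put $v=1/\gamma_t$. Observing $x_t$ is equivalent to observing $x_0+\sqrt vz$. Call row $i$:

- *resolved* if $\log v\le(2i-1)\beta$;
- *blurred* if $\log v\ge(2i+1)\beta$;
- *active* otherwise.

At most one row is active. Let $\psi_{\rm res}$ and $\psi_{\rm bl}$ be the parts of $\psi_\omega$ that come from resolved and blurred rows. Let $g_{\rm res}$ and $g_{\rm bl}$ be their conditional means given $x_t$.

*Resolved rows.* If any row is resolved, then $v\le e^2$. For every label we then have $\mathbb E\|e^{\beta i}u+\sqrt vz\|^2\le10e^2d$. By Markov's inequality, the nearest center identifies the label except with probability $\eta$. In a resolved row, Lemma 7 provides a test that identifies the sign except with probability $\eta$.

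Hence a function of $x_t$ with values in $[-1,1]$ equals $\psi_{\rm res}$ except with probability $2\eta$. The conditional mean minimizes squared error, so
$$\mathbb E(\psi_{\rm res}-g_{\rm res})^2\le8\eta.\tag{10}$$
By (5) and the Cauchy–Schwarz inequality,
$$\sigma_t^2\|\nabla g_{\rm res}\|_t^2\le\tfrac12\sqrt{32\eta\cdot2d}\le\frac4{dP}.$$

*Blurred rows.* The function $g_{\rm bl}\,p_t^0$ is a sum over blurred labels. Each term is $\pm1/(2MP)$ times the difference of two densities whose total variation distance is at most $\eta$. Hence $\mathbb Eg_{\rm bl}^2\le\mathbb E|g_{\rm bl}|\le\eta$. Independence gives $\mathbb E[\psi_{\rm bl}^2\chi]=0$. So (5) yields
$$\sigma_t^2\|\nabla g_{\rm bl}\|_t^2=\tfrac12\mathbb E[(g_{\rm bl}^2-2\psi_{\rm bl}g_{\rm bl})\chi]\le\tfrac32\sqrt{2d\eta}\le\frac4{dP}.$$

*The denominator in (9).* By (5), $\|\nabla g_\omega\|_t^2=O(\sqrt d)$. Dropping the denominator therefore causes a squared error of $O(\tau^4\sqrt d)=O(\tau^2/(dP))$.

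If row $i$ is active, put $\Phi_t=[\nabla g_{i1},\dots,\nabla g_{iP}]$ and $\theta^\omega=\tau(\omega_{i1},\dots,\omega_{iP})$. If no row is active, set both to zero. We have shown that
$$\|s_t^\omega-s_t^0-\Phi_t\theta^\omega\|_t^2=O\big(\tau^2/(dP)\big).\tag{11}$$

### D.4 The model satisfies the assumptions

Put $\mu=1/(dP^2)$. Let $\Pi_t$ be the orthogonal projection onto the eigenvectors of $\mathbb E[\Phi_t^\top\Phi_t]$ with eigenvalue at least $\mu$. Define
$$s_\theta(x,t)=s_t^0(x)+\Phi_t(x)\Pi_t\theta,\qquad\theta^0=0.$$
This model depends on neither $\omega$ nor $\epsilon$.

*Approximation.* We have $\|\theta^\omega\|\le1$, so $\theta^\omega\in\Theta$. Also,
$$\|\Phi_t(I-\Pi_t)\theta^\omega\|_t^2\le\mu\tau^2P=\tau^2/(dP).$$
Together with (11), this gives $\epsilon_{\rm approx}=O(\epsilon^2/(dP))$.

*PL condition.* Under $\mathbb P^\omega$, the loss is a quadratic function of $\Pi_t\theta$ with Hessian at least $\mu\Pi_t$. So it satisfies the PL inequality with constant $\mu$. By (9), the initial loss is $O(\tau^2\sqrt d)=O(1)$.

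*The remaining constants.* Since $\sum_j|\psi_{ij}|\le1$, the first identity in (5) gives $\|\Phi_t\|_F\le\sqrt3\,\mathbb E[\|\zeta\|\mid x_t]$. Thus $\|\Phi_t\|_F$, $\|s_t^0\|$ and $\|z\|/\sigma_t$ all have fourth moment $O(d^2)$. This has three consequences.

- We may take $\kappa=O(d)$, and the radius of $\Theta$ is polynomial in $dP$.
- The unbiased denoising gradient $2\Pi_t\Phi_t^\top(s_\theta+z/\sigma_t)$ has second moment $O(d^2(1+\|\theta\|^2))$. So $\nu$ is polynomial in $dP$.
- The model is affine, so the only error in (2) comes from truncation. Its square is $O(d^2\|w\|^2/G^2)$. Thus (2) holds with $\rho=1$ and $G=O(d/\sqrt\lambda)$.

This proves the first statement of Theorem 2.

### D.5 The family is hard to learn

At $t_0$ we have $v=1/2$, so every row is resolved. By the Gilbert–Varshamov bound, there are at least $e^{MP/8}$ sign matrices with pairwise Hamming distance at least $MP/4$. For any two of them, (9) and (10) give
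$$\mathrm{TV}(p_{t_0}^\omega,p_{t_0}^{\omega'})=\frac\tau2\mathbb E|g_\omega-g_{\omega'}|\ge\frac\tau2\Big(\mathbb E|\psi_\omega-\psi_{\omega'}|-2\sqrt{8\eta}\Big)\ge\frac\tau5>2\epsilon.$$
An estimate with error at most $\epsilon$ therefore identifies $\omega$ within this set.

On the other hand, $\mathrm{KL}(p_0^\omega\|p_0^0)\le\mathbb E(\tau\psi_\omega)^2=\tau^2$. By Fano's inequality, the average probability of misidentifying $\omega$ from $n$ data points is at least
$$1-\frac{n\tau^2+\log2}{MP/8}.$$
This is at least $1/2$ when $n\le MP/(32\tau^2)$. Since $M$ is of order $\sqrt{d/\log(dP)}$, the second statement of Theorem 2 follows. ∎

## Appendix E. Proof of Theorem 3

The proof rests on a transfer inequality that needs no regularity of the estimate.

**Lemma 8 (Transfer Between Noise Levels).** *Let $t'\le t$ satisfy $a:=\log(\gamma_{t'}/\gamma_t)\le1/d$. Let $\theta'$ be the rescaling of $\theta$ from $t$ to $t'$. Then*
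$$\sqrt{\mathcal L_{t'}(\theta')}\le e^{1/4}\Big(\sqrt{\mathcal L_t(\theta)}+\frac{4da}{\sigma_{t'}}\Big).$$

*Proof.* Let $q_u$ be the density of $y=x_0+\sqrt uz$, and let $S_u=\nabla\log q_u$. Put $v=1/\gamma_t$, $v'=1/\gamma_{t'}$ and $f(y)=\alpha_ts_\theta(\alpha_ty,t)$. A change of variables gives
$$\|f-S_v\|_{L^2(q_v)}^2=\alpha_t^2\mathcal L_t(\theta),\qquad\|f-S_{v'}\|_{L^2(q_{v'})}^2=\alpha_{t'}^2\mathcal L_{t'}(\theta').$$
Comparing Gaussian kernels gives $q_{v'}\le(u/v')^{d/2}q_u\le e^{1/2}q_u$ for $u\in[v',v]$.

Differentiate $S_u(y)=\mathbb E[x_0-y\mid y]/u$ in $u$. This gives
$$u\,\partial_uS_u(y)=u^{-1/2}\big(\mathbb E[z\mid y]-\tfrac12\mathrm{Cov}(z,\chi\mid y)\big).$$
By the Cauchy–Schwarz inequality and Lemma 10(a), its $L^2(q_u)$ norm is at most
$$u^{-1/2}\big(\sqrt d+\tfrac12(3d^2)^{1/4}\cdot3\sqrt{2d}\big)\le4d/\sqrt u.$$
Integrating in $\log u$ gives $\|S_v-S_{v'}\|_{L^2(q_{v'})}\le4e^{1/4}da/\sqrt{v'}$. The claim follows from the triangle inequality, since $\alpha_t\le\alpha_{t'}$ and $\alpha_{t'}\sqrt{v'}=\sigma_{t'}$. ∎

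*Proof of Theorem 3.* We have $s_T(x_T)+x_T=\mathbb E[\alpha_Tx_0-\alpha_T^2z/\sigma_T\mid x_T]$. So the initial loss is at most $\gamma_T(C_1+d)\le r/4$.

Suppose the loss at a coarse time is at most $r/4$. By Lemma 8 and the choice of spacing, rescaling to any time $t'\ge t_0$ within one coarse step gives loss at most $e^{1/2}r\le2r$. At the next coarse time, three applications of Lemma 6 restore the bound $r/4$. The lemma applies because $96\epsilon_{\rm approx}\le r/2$.

By induction, every $t_k$ receives an initialization with loss at most $2r$. There are $\tilde O(d(1+1/(\sigma_{t_0}\sqrt r)))$ coarse times, so this stage uses $\tilde O(N_0')$ data points.

The remaining data are independent of these initializations. Repeated use of Lemma 6 and a union bound give (6), as in the proof of Theorem 1. Lemma 2 and Pinsker's inequality then give (3). ∎

## Appendix F. Intermediate Lemmas

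**Lemma 9 (Median of Means; see Hsu and Sabato, 2016).** *Suppose that $\mathbb E\|Y-\mathbb EY\|^2\le V$ in a norm induced by an inner product. With probability at least $1-e^{-Q/8}$, the median of means with block size $N$ is within $6\sqrt{V/N}$ of $\mathbb EY$.*

*Proof.* Put $a=2\sqrt{V/N}$. By Chebyshev's inequality, each average is within $a$ of the mean with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-Q/8}$. On this event the selected ball has radius at most $2a$ and contains one of these averages. Its center is therefore within $3a$ of the mean. ∎

**Lemma 10 (Standard Inequalities).**

*(a) (Gaussian hypercontractivity.) For $p\ge2$, $\|\chi\|_{L^p}\le(p-1)\sqrt{2d}$.*

*(b) (Chi-square tail.) For $0<x<1$, $\mathbb P(|\chi|\ge dx)\le2e^{-dx^2/8}$.*

*(c) (Matrix Chernoff; Tropp, 2012.) Let $X_1,\dots,X_n$ be independent $P\times P$ matrices with $0\preceq X_i\preceq RI$ and $\mathbb EX_i=I$. For $0<x<1$,*
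$$\mathbb P\Big(\Big\|\frac1n\sum_{i=1}^nX_i-I\Big\|>x\Big)\le2Pe^{-nx^2/(3R)}.$$
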